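\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{On a time--width tradeoff and a spectral threshold for sampling Bayesian neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of sampling the posterior of a fully connected neural network of width~$m$, with standard Gaussian prior, scalar output and~$n$ data points, is studied. For one hidden layer, any bounded activation and a class of smooth convex losses containing the logistic and square losses, importance sampling is shown to cost~$\exp(O(n^2/m))$ on every dataset, up to polynomial factors. Under the randomized gap exponential time hypothesis, time~$\exp(\Omega(n^2/m))$ is shown to be necessary for tanh networks of any fixed depth. This holds at widths~$m\asymp n^{\alpha}$ for rational~$\alpha\in[1,2)$, with a large prefactor if~$\alpha=1$, so the exponent has the optimal order for one hidden layer. Moreover, a threshold for polynomial complexity is located, up to a constant factor, in terms of the top eigenvalue~$\lambda$ of the Gram matrix of the inputs. For tanh classifiers of fixed depth without biases, at the same widths and with inputs in the unit ball, the Langevin algorithm has polynomial complexity for all labels if~$\lambda\leq cm/n$, whereas sampling is NP-hard under the condition~$\lambda\leq Cm/n$. In particular, width proportional to~$n$ suffices when~$\lambda$ is bounded.
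\end{abstract}

\section{Introduction}
Guarantees for sampling nonlogconcave measures on~$\R^d$ are usually stated for classes of potentials defined by curvature or moment conditions. Over such classes, the worst case is typically exponential in~$d$~\cite{GLR,HZ}. Chak~\cite{Chak} found a setting in which high dimension helps. For potentials with fixed curvature bounds that are strongly convex outside a ball, sampling has polynomial complexity if the radius is below~$c\sqrt d$ and exponential complexity if it is above~$C\sqrt d$. The same importance sampling (IS) approach is applied in~\cite[Section~5.2]{Chak} to Bayesian neural networks. Given enough parameters, a flattened proposal is close to the posterior in~$\chi^2$ divergence, and it is left open whether that proposal can be sampled efficiently. This raises two questions. How much overparametrization makes a Bayesian neural network tractable, and what does inference cost with less?

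Most of the available theory concerns very wide networks. For a fixed dataset, a reparametrized posterior converges to a Gaussian as the width~$m$ tends to infinity~\cite{Hron}, which is exploited for Markov chain Monte Carlo in~\cite{PFP}. In~\cite{TJB}, the Poincar\'e constant of a deep posterior is given a bound, explicit in width and depth, that tends to the prior variance as the width grows. In a different direction, McDonald and Barron~\cite{MB} reduce posterior sampling to logconcave sampling when the number of weights exceeds a multiple of~$n^2$, where~$n$ is the number of data points. Their model has one hidden layer, fixed outer weights of order~$1/m$ and a uniform prior on~$\ell^1$ balls. Meanwhile, the regime studied in statistical physics is~$m\asymp n$~\cite{LS,Pac}, where experiments show both successful sampling and metastability~\cite{Bag}. For deep nonlinear networks in that regime, I am not aware of a published polynomial guarantee that holds for arbitrary labels.

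The setting here is the usual one for wide networks. Let~$X\in\R^{p\times n}$ have columns~$x_1,\dots,x_n$ with~$|x_i|\leq1$. A network with~$D\geq1$ hidden layers has weights~$\theta=(W^1,\dots,W^{D+1})\in\R^d$, where~$W^1\in\R^{m\times p}$,~$W^{D+1}\in\R^{1\times m}$ and the other matrices are~$m\times m$. Its outputs~$f(\theta)\in\R^n$ are given by
\begin{equation}\label{net}
H^0=\sqrt m X,\qquad Z^l=m^{-1/2}W^lH^{l-1},\qquad H^l=\sigma(Z^l),\qquad f=(Z^{D+1})^{\top},
\end{equation}
where~$\sigma$ acts entrywise. The prior is the standard Gaussian measure~$\gamma$, and the target is
\begin{equation}\label{post}
\mu(d\theta)\propto e^{-U(\theta)}d\theta,\qquad U(\theta)=\frac{|\theta|^2}{2}+F(f(\theta)),\qquad F(f)=\sum_{i=1}^n\ell_i(f_i).
\end{equation}
The following assumption is in force in Sections~\ref{chi}--\ref{lang}.
\begin{assumption}\label{A1}
The function~$\sigma$ is measurable with~$|\sigma|\leq1$. Each~$\ell_i\in C^4(\R)$ satisfies~$\ell_i\geq0$,~$\ell_i(0)\leq1$,~$0\leq\ell_i''\leq1$ and~$|\ell_i''''|\leq1$.
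\end{assumption}
This covers the logistic loss~$\ln(1+e^{-y_iu})$ with~$y_i\in\{\pm1\}$ and the square loss~$(u-y_i)^2/2$ with~$|y_i|\leq1$. Under~$\gamma$, each~$f_i$ is centred with variance at most~$1$. Jensen's inequality therefore gives~$\int e^{-F(f)}d\gamma\geq e^{-3n/2}$, and so
\begin{equation}\label{dom}
\mu\leq e^{2n}\gamma.
\end{equation}
Rejection sampling from the prior thus costs~$e^{O(n)}$ at any width.

\subsection{Summary of results}
The first result is that width reduces this exponent at an exact rate. For~$D=1$, Theorem~\ref{main1} gives an algorithm that samples~$\mu$, on every dataset, at cost
\begin{equation}\label{law}
\exp(O(n^2/m))
\end{equation}
up to polynomial factors. This is subexponential in~$n$ as soon as~$m/n\to\infty$. Theorem~\ref{main2} shows that the order of the exponent cannot be improved under the randomized gap exponential time hypothesis (Gap-ETH). It concerns~$\sigma=\tanh$, the logistic or square loss, any fixed~$D$, and the widths
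\begin{equation}\label{width}
m=b\lceil n^{\alpha}\rceil,\qquad\alpha\in[1,2)\cap\mathbb{Q},
\end{equation}
where~$b$ is a fixed positive integer, assumed large if~$\alpha=1$. For one hidden layer, the worst-case cost at these widths is therefore~$\exp(\Theta(n^2/m))$ under Gap-ETH.

The second result gives a condition on the inputs that removes the exponential cost. Denote
\[
\lambda=1\vee\|X\|^2,
\]
where~$\|X\|^2$ is the top eigenvalue of the Gram matrix. Suppose that~$D$ is fixed,~$\sigma$ is odd with two bounded derivatives and the losses are Lipschitz. Theorem~\ref{main3} shows that the unadjusted Langevin algorithm, started from the prior, reaches total variation error~$\epsilon$ in polynomially many steps whenever
\begin{equation}\label{thr}
m\geq C\big(n\lambda+\lambda^2\ln(d/\epsilon)\big).
\end{equation}
Nothing is assumed about the labels. For large~$n$, at the widths~\eqref{width} and with~$p,1/\epsilon$ polynomial in~$n$, this condition amounts to~$\lambda\leq cm/n$. On the other hand, the NP-hard instances in Theorem~\ref{main2} satisfy~$\lambda\leq Cm/n$, with~$C$ depending on~$D,\alpha$. For tanh classifiers of any fixed depth, the transition from polynomial complexity to NP-hardness thus takes place within a constant factor of
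\[
m=n\lambda.
\]
Unless~$\mathrm{NP}\subset\mathrm{BPP}$, no polynomial-time method, whether based on tempering, diffusions or flattening, improves on the Langevin algorithm by more than a constant factor in this condition.

The threshold may be read as a blessing of dimensionality. For independent inputs that are uniform on the sphere,~$\lambda\leq C(1+n/p)$ holds with high probability~\cite[Theorem~4.6.1]{Ver}. If~$n\wedge p\geq\ln(d/\epsilon)$, then~\eqref{thr} only asks for~$m\geq Cn$ and~$mp\geq Cn^2$. This includes the proportional regime~$m\asymp n\asymp p$ with~$m/n$ a large constant.

Some limitations should be noted. For~$D\geq2$ and~$\alpha>1$, the lower bound is proved but the matching upper bound~\eqref{law} is not. The output is scalar, hidden biases are covered only by Theorem~\ref{main1}, and the dependence of the constants on~$D$ is not optimized.

Section~\ref{chi} proves~\eqref{law} through a~$\chi^2$ estimate. Section~\ref{intr} contains the lower bounds and Section~\ref{lang} the guarantee for the Langevin algorithm. Section~\ref{ex} returns to the model of~\cite{Chak}, which is scaled differently, and shows that the condition given there does not rule out NP-hardness.

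\paragraph*{Notation}
Euclidean and Frobenius norms are denoted~$|\cdot|$, the~$\ell^1$ norm~$|\cdot|_1$, the largest absolute entry~$|\cdot|_\infty$ and the operator norm~$\|\cdot\|$. For matrices,~$A:B=\sum_{ij}A_{ij}B_{ij}$ and~$A\circ B$ is the entrywise product. The standard Gaussian measure in any dimension is denoted~$\gamma$. Constants~$c,C>0$ may change between occurrences. In upper bounds, cost counts operations on real numbers, draws of standard random variables and evaluations of~$\sigma,\ell_i$ and their derivatives.

The following standard facts~\cite{Led,Ver} are used freely. An~$L$-Lipschitz function exceeds its~$\gamma$-mean by~$tL$ with probability at most~$e^{-t^2/2}$. Any measurable set~$A$ satisfies
\begin{equation}\label{iso}
\gamma(A)\,\gamma(\mathrm{dist}(\cdot,A)\geq t)\leq e^{-t^2/4}.
\end{equation}
For~$m'\leq m$, the singular values of an~$m\times m'$ standard Gaussian matrix are within~$\sqrt{m'}+t$ of~$\sqrt m$, except with probability~$2e^{-t^2/2}$. The unit sphere of~$\R^n$ has a~$1/4$-net with at most~$9^n$ points, and operator norms may be computed on such nets up to a factor~$2$.

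\section{Chi-square divergence estimate for one hidden layer}\label{chi}
Throughout this section~$D=1$, and constants are absolute.
\begin{theorem}\label{main1}
Let Assumption~\ref{A1} hold and~$D=1$. There is an algorithm that, for any~$\epsilon\in(0,1/2]$, returns a sample whose law is within~$\epsilon$ of~$\mu$ in total variation, at expected cost at most~$(nmp/\epsilon)^Ce^{Cn^2/m}$.
\end{theorem}
\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item The proof does not use~$|x_i|\leq1$. Hidden biases are therefore covered by appending a constant coordinate to the inputs.
\item The proposal makes the neurons independent, with a self-consistent tilted law. Such laws appear as approximations in the physics literature~\cite{SNR}. Linearizing a concave interaction at a fixed point and correcting by reweighting is used for Ising models in~\cite{KLR}. The new ingredient is the two-sided convexity in Lemma~\ref{conv}, which becomes available once the output layer is integrated out.
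\end{enumerate}
\end{remark}

Let~$\phi(w)=\sigma(X^{\top}w)$, so that~$|\phi|^2\leq n$. For~$W\in\R^{m\times p}$ with rows~$w_j$, and for a probability measure~$\nu$ on~$\R^p$, set
\[
K_W=I+\frac1m\sum_{j=1}^m\phi(w_j)\phi(w_j)^{\top},\qquad K_\nu=I+\int\phi\phi^{\top}d\nu.
\]
These matrices lie in the convex set~$\mathcal K=\{K\succeq I:\tr(K-I)\leq n\}$, which has diameter at most~$2n$. For~$Q\succeq0$ and~$v\in\R^n$, let
\[
\Lambda(Q,v)=\int e^{-F(v+Q^{1/2}\xi)}\gamma(d\xi),\qquad\Lambda(Q)=\Lambda(Q,0).
\]
The marginal law of~$W^1$ under~$\mu$ is~$\mu_1(dW)\propto\Lambda(K_W-I)\gamma(dW)$. For~$K\succeq I$, define
\[
V(K)=\ln\Lambda(K-I)+3\ln\det K.
\]

\subsection{Main estimates}
\begin{lemma}\label{conv}
On~$\{K\succeq I\}$, the function~$V$ is concave in~$K$ and convex in~$K^{-1}$. On~$\mathcal K$, the gradient~$\nabla V$ is~$8n$-Lipschitz and satisfies~$0\preceq\nabla V(K)\preceq5nI$ and~$\nabla V(K):K\leq5n$.
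\end{lemma}
\begin{proof}
If~$h\geq0$ and~$|h''|\leq1$ on~$\R$, then~$(h')^2\leq2h$. Applying this to~$\ell_i$,~$\ell_i''$ and~$1-\ell_i''$ yields
\begin{equation}\label{self}
(\ell_i')^2\leq2\ell_i,\qquad(\ell_i''')^2\leq2\min(\ell_i'',1-\ell_i'').
\end{equation}
In particular,~$e^{-F}$ has bounded derivatives up to order four, which justifies the differentiations below. By continuity, it may be assumed that~$Q=K-I$ is positive definite. Fix a symmetric matrix~$\Delta$, and let primes on~$\Lambda,V$ denote derivatives in the direction~$\Delta$. By the heat equation, each such derivative acts on~$\Lambda(Q,v)$ as~$\frac12\Delta:D_v^2$.

Let~$P=(Q^{1/2},I)\in\R^{n\times2n}$ and~$E=P^{\top}K^{-1}\Delta K^{-1}P$. Then
\[
PP^{\top}=K,\qquad PEP^{\top}=\Delta,\qquad|E|^2=\tr(K^{-1}\Delta K^{-1}\Delta).
\]
Write~$f=Q^{1/2}\xi$, and take expectations under~$\pi(d\xi)\propto e^{-F(f)}\gamma(d\xi)$. For~$\zeta=(\zeta_1,\zeta_2)\in\R^{2n}$, a shift of the Gaussian variable gives
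\[
\Lambda(Q,P\zeta)=\Lambda(Q)\,\E e^{\Psi(\zeta)},\qquad\Psi(\zeta)=\zeta_1\cdot\xi-|\zeta_1|^2/2-F(f+\zeta_2)+F(f).
\]
In these variables,~$\Delta:D_v^2$ becomes~$E:D_\zeta^2$. At~$\zeta=0$, it holds that~$\nabla\Psi=Y$ and~$D^2\Psi=-M$, where
\[
Y=(\xi,-\nabla F(f)),\qquad M=\mathrm{diag}(I,D^2F(f))\preceq I.
\]
Let~$e_i=E_{n+i,n+i}$, and let~$T\in\R^{2n}$ have entries~$T_i=0$ and~$T_{n+i}=\ell_i'''(f_i)e_i$ for~$i\leq n$. With~$q=\nabla\Psi^{\top}E\nabla\Psi+E:D^2\Psi$, one has
\[
(E:D^2)e^\Psi=qe^\Psi,\qquad(E:D^2)^2e^\Psi=(q^2+2\nabla q^{\top}E\nabla\Psi+E:D^2q)e^\Psi.
\]
Since~$\Psi$ is a sum of functions of single coordinates, it holds at~$\zeta=0$ that~$q=Y^{\top}EY-E:M$ and
\[
\nabla q=-2MEY-T,\qquad E:D^2q=2\tr(EMEM)-2T\cdot EY-\textstyle\sum_i\ell_i''''e_i^2.
\]
Consequently,
\begin{equation}\label{second}
4(\ln\Lambda)''=\Var q-4\E\big[Y^{\top}EMEY+T\cdot EY\big]+\E\Big[2\tr(EMEM)-\sum_i\ell_i''''e_i^2\Big].
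\end{equation}

Let~$S=(I,-Q^{1/2})\in\R^{n\times2n}$. The negative logdensity of~$\pi$ has Hessian~$SMS^{\top}$, and~$M^{1/2}S^{\top}(SMS^{\top})^{-1}SM^{1/2}$ is an orthogonal projection. The Brascamp--Lieb inequality~\cite{BL} therefore gives
\begin{equation}\label{bl}
\Var\varphi\leq\E|u|^2\qquad\text{whenever }\nabla_\xi\varphi=SM^{1/2}u.
\end{equation}
The Jacobian of~$Y$ in~$\xi$ is~$MS^{\top}$, so~\eqref{bl} implies~$\Cov Y\preceq\E M\preceq I$. Moreover,~$\nabla_\xi q=S(2MEY+T)$. By~\eqref{self}, one may write~$T=M^{1/2}\bar T$ with~$|\bar T|^2\leq2|E|^2$, so~\eqref{bl} also gives
\[
\Var q\leq4\E\big[Y^{\top}EMEY+T\cdot EY\big]+2|E|^2.
\]
Substituting into~\eqref{second} yields~$(\ln\Lambda)''\leq\frac54|E|^2$. Since~$(\ln\det K)''=-|E|^2$, the function~$V$ is concave.

For the opposite bound, let~$g=-\nabla_v\ln\Lambda(Q,0)$ and~$H=-D_v^2\ln\Lambda(Q,0)$. Differentiating in~$\zeta$ gives~$\E Y=-P^{\top}g$ and~$P^{\top}HP=\E M-\Cov Y$. Hence~$0\preceq H\preceq K^{-1}$. Since~$\nabla\ln\Lambda=(gg^{\top}-H)/2$, it follows that
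\begin{equation}\label{grad}
\tfrac12gg^{\top}+\tfrac52K^{-1}\preceq\nabla V\preceq\tfrac12gg^{\top}+3K^{-1}.
\end{equation}
By~\eqref{self},~$\ell_i''t^2+\ell_i'''e_it\leq t^2+e_i^2/2$ holds for all real~$t$. Therefore~\eqref{second} implies
\[
(\ln\Lambda)''\geq-\E|EY|^2-\tfrac34|E|^2\geq-|E\,\E Y|^2-\tfrac74|E|^2.
\]
Since~$|E\,\E Y|^2=g^{\top}\Delta K^{-1}\Delta g$, this gives
\begin{equation}\label{low}
V''\geq-g^{\top}\Delta K^{-1}\Delta g-\tfrac{19}4|E|^2.
\end{equation}
Along a path on which~$K^{-1}$ is affine and~$\dot K=\Delta$, one has~$\ddot K=2\Delta K^{-1}\Delta$. The second derivative of~$V$ along this path is~$V''+2\nabla V:\Delta K^{-1}\Delta$, which is nonnegative by~\eqref{grad} and~\eqref{low}.

Finally, for~$K\in\mathcal K$, the bound~$|\E\xi|^2\leq2\KL(\pi|\gamma)$, inequality~\eqref{self} and Jensen's inequality give
\[
g^{\top}Kg=|\E Y|^2\leq2\KL(\pi|\gamma)+2\E F=-2\ln\Lambda(Q)\leq3n.
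\]
The remaining assertions follow from~\eqref{grad},~\eqref{low} and~$|E|\leq|\Delta|$.
\end{proof}

For a symmetric matrix~$A$, define the tilted law of one neuron by
\[
\nu_A(dw)\propto\exp\big(\phi(w)^{\top}A\phi(w)/m\big)\gamma(dw).
\]
\begin{prop}\label{chisq}
If~$|A-\nabla V(K_{\nu_A})|\leq1/n$, then
\[
\rho:=1+\chi^2(\mu_1|\nu_A^{\otimes m})\leq\exp(4+15n^2/m).
\]
\end{prop}
\begin{proof}
Let~$W\sim\nu_A^{\otimes m}$ and~$\bar K=K_{\nu_A}=\E K_W$. It is shown first that
\begin{equation}\label{maurey}
\E K_W^{-1}\preceq(1+n/m)\bar K^{-1},
\end{equation}
by Maurey's sampling argument (see~\cite{Bar}). For~$u\in\R^n$, it holds that
\[
u^{\top}K_W^{-1}u=\min_{a\in\R^m}\Big(|a|^2+\big|u-m^{-1/2}\textstyle\sum_ja_j\phi(w_j)\big|^2\Big).
\]
Take~$a_j=m^{-1/2}\phi(w_j)\cdot v$ with~$v=\bar K^{-1}u$. Then~$\E|a|^2=v^{\top}(\bar K-I)v$. The vector in the second term has mean~$v$ and total variance at most~$(n/m)v^{\top}(\bar K-I)v$. This proves~\eqref{maurey}.

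Let~$\bar A=\nabla V(\bar K)\succeq0$. Convexity in~$K^{-1}$ and~\eqref{maurey} yield
\[
\E V(K_W)\geq V(\bar K)-\bar K\bar A\bar K:(\E K_W^{-1}-\bar K^{-1})\geq V(\bar K)-5n^2/m.
\]
Let~$R(K)=V(K)-A:K$. Concavity and the assumption on~$A$ give~$R(K_W)\leq R(\bar K)+2$. Hence it holds surely that
\[
R(K_W)-\E R(K_W)\leq2+5n^2/m.
\]
The density of~$\mu_1$ with respect to~$\nu_A^{\otimes m}$ is proportional to~$e^\omega$, where~$\omega=R(K_W)-3L$ and~$L=\ln\det K_W$. Replacing one row of~$W$ changes~$L$ by at most~$\ln(1+n/m)\leq n/m$. The bounded differences inequality thus gives~$\E e^{-6(L-\E L)}\leq e^{9n^2/(2m)}$. By Jensen's inequality,~$\rho\leq\E e^{2(\omega-\E\omega)}$, and the assertion follows.
\end{proof}

\subsection{Computing the proposal}
The tilt is found by entropic fictitious play~\cite{CRW}. The following consequence of~\cite{LV} is used. Suppose a potential has Hessian between~$I$ and~$\kappa I$, and gradient at the origin of norm at most~$\kappa$. Then its Gibbs measure can be sampled to total variation error~$\epsilon$, and its normalizing constant computed to relative error~$\epsilon$ with failure probability~$\delta$, at cost polynomial in the dimension,~$\kappa$,~$1/\epsilon$ and~$\ln(1/\delta)$.

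\begin{proof}[Proof of Theorem~\ref{main1}]
For~$K\in\mathcal K$, the quoted result applies with~$\kappa=O(n)$ to the measure~$\pi$ in the proof of Lemma~\ref{conv}. Hence~$\ln\Lambda$ and~$\nabla\ln\Lambda=\frac12\E_\pi[\nabla F\nabla F^{\top}-D^2F]$ can be estimated to any inverse polynomial accuracy at polynomial cost. If~$\|A\|\leq6n$, then~$\nu_A$ can be sampled by rejection from~$\gamma$, with acceptance probability at least~$e^{-12n^2/m}$. The matrix~$K_{\nu_A}$ can then be estimated by averaging.

Start from~$\nu=\gamma$ and repeat the following step. Compute a symmetric~$A$ with~$|A-\nabla V(K_\nu)|\leq cn^{-7}$. Stop if the estimate of~$|K_\nu-K_{\nu_A}|$ is at most~$1/(20n^2)$. Otherwise, replace~$\nu$ by~$\nu^+=(1-\eta)\nu+\eta\nu_A$, where~$\eta=cn^{-9}$. Only an estimate of~$K_\nu$ is stored. It is a convex combination of empirical averages, each taken accurate to~$cn^{-8}/16$, so errors do not accumulate.

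Let~$J(\nu)=V(K_\nu)-m\KL(\nu|\gamma)$. The definition of~$\nu_A$ gives
\[
A:(K_{\nu_A}-K_\nu)-m\KL(\nu_A|\gamma)+m\KL(\nu|\gamma)=m\KL(\nu|\nu_A).
\]
By Lemma~\ref{conv} and convexity of relative entropy, it follows that
\[
J(\nu^+)-J(\nu)\geq\eta m\KL(\nu|\nu_A)-2c\eta n^{-6}-16n^3\eta^2.
\]
Pinsker's inequality gives~$|K_\nu-K_{\nu_A}|^2\leq2n^2\KL(\nu|\nu_A)$. For small~$c$, each step that does not stop thus increases~$J$ by at least a constant multiple of~$n^{-15}$. Since~$J(\gamma)\geq-3n/2$ and~$J\leq3n\ln2$, the procedure stops within~$O(n^{16})$ steps. By the Lipschitz bound on~$\nabla V$, the final~$A$ satisfies the assumption of Proposition~\ref{chisq}. The number of steps is capped at this bound, and the estimates are made to fail with total probability at most~$\epsilon/4$.

Now draw~$N=\lceil24\epsilon^{-1}e^{4+15n^2/m}\rceil$ independent proposals from~$\nu_A^{\otimes m}$, and select one with probability proportional to its weight~$\Lambda(K_W-I)e^{-A:K_W}$. By~\cite[Theorem~2.1]{Aga}, self-normalized IS has bias at most~$12\rho/N$ on test functions bounded by~$1$. The selected proposal is therefore within~$\epsilon/4$ of~$\mu_1$ in total variation. Estimating the weights to relative error~$c\epsilon$, each with failure probability~$c\epsilon/N$, adds at most~$\epsilon/4$. Finally, the potential of~$W^2$ given~$W^1$ has Hessian between~$I$ and~$(n+1)I$, so~$W^2$ can be sampled to error~$\epsilon/4$ at polynomial cost.
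\end{proof}

\section{Intractability}\label{intr}
Gap-ETH~\cite{Din,MR} is used in the following randomized form. For some~$c,\eta>0$, no randomized algorithm running in time~$2^{cv}$ distinguishes satisfiable 3-CNF formulas with~$v$ variables and~$O(v)$ clauses from those in which every assignment violates a fraction~$\eta$ of the clauses.

\begin{theorem}\label{main2}
Let~$\sigma=\tanh$, and consider the logistic or the square loss with labels~$y\in\{\pm1\}^n$. Fix~$D\geq1$ and a rational~$\alpha\in[1,2)$. There are~$b_0,C,\epsilon_0>0$, depending only on~$D,\alpha$ and with~$b_0=1$ if~$\alpha>1$, such that the following holds for each integer~$b\geq b_0$. Let~$m=b\lceil n^\alpha\rceil$. Given rational data with~$|x_i|\leq1$,~$p\leq n$ and
\[
\lambda\leq Cm/n,
\]
it is NP-hard to distinguish between the cases
\begin{equation}\label{promise}
\mu(y\cdot f\geq2\epsilon_0n)\geq0.99\qquad\text{and}\qquad\mu(y\cdot f\leq\epsilon_0n)\geq0.99.
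\end{equation}
Under Gap-ETH, there is~$c>0$, depending only on~$D,\alpha$, such that no randomized algorithm distinguishes them in time~$n^{O(1)}e^{cn^2/m}$.
\end{theorem}
\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item One sample with total variation error~$1/4$ distinguishes the two cases. So does an approximate sample of the average margin~$y\cdot f/n$ alone. The obstruction thus concerns predictions as well as weights, and it applies to algorithms that have full access to the data.
\item In the first case of~\eqref{promise}, a few neurons can improve the fit by aligning with a hidden direction. Transitions of this kind are described in~\cite{RSR}. The main work is to show that in the second case no combination of layers achieves a comparable gain, while losing only constant factors.
\end{enumerate}
\end{remark}

\subsection{The dataset}
The reduction starts from a standard consequence of the PCP theorem~\cite{ALMSS} and the linear-size reductions of~\cite{PY}. There are~$\Delta_0\geq2$ and rationals~$0<c_2<c_1\leq1$ for which the following problem is NP-hard. Given a loopless multigraph with degrees in~$[1,\Delta_0]$, distinguish the \emph{yes case}, where some cut contains at least a fraction~$c_1$ of the edges, from the \emph{no case}, where every cut contains at most a fraction~$c_2$. Under Gap-ETH, this problem requires time~$2^{\Omega(N)}$, where~$N$ is twice the number of edges.

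In the rest of this section,~$c,C$ depend only on~$D,\Delta_0$. Constants~$C_k$ may also depend on an integer~$k\geq1$, which is chosen later. Set
\[
q=4k+1,\qquad\delta_1=c_1^k/(4\sqrt q),\qquad\delta_2=2c_2^k.
\]

As in~\cite{AN}, attach a variable to each vertex and each edge. For each edge~$e=(u,v)$, form the signed monomials~$\chi_e\chi_u$ and~$-\chi_e\chi_v$, and list all of these as~$(g_j)_{j\in\mathbb Z_N}$. Their average~$\bar g$ is multilinear. Over assignments with values in~$[-1,1]$, the maxima of~$\bar g$ and~$|\bar g|$ both equal the largest fraction of edges in a cut, and they are attained at a~$\pm1$ assignment.

The gap is amplified by walks on an expander, as in~\cite{AFWZ}. Take a regular multigraph on~$\mathbb Z_N$, of degree at most~$C_k$, whose transition matrix is within~$c_2^k/(2k)$ of the projection onto constants in operator norm. Such graphs can be constructed in polynomial time~\cite{HLW}. Take~$k$ disjoint copies~$\chi^1,\dots,\chi^k$ of the variables above, and~$2k+1$ further blocks~$\xi^0,\dots,\xi^{2k}$ indexed by~$\mathbb Z_N$. The total number~$p$ of variables satisfies~$N\leq p\leq qN$.

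Let~$B\in\{1,\dots,N\}$; this parameter sets the size of the dataset. For each walk~$(j_0,\dots,j_k)$, counted with multiplicity, and each~$(i_1,\dots,i_{2k})\in\{1,\dots,B\}^{2k}$, form the signed monomial
\begin{equation}\label{mono}
\xi^0_{j_0}\prod_{t=1}^{2k}\xi^t_{j_0+i_t}\prod_{t=1}^kg_{j_t}(\chi^t).
\end{equation}
It involves~$q$ distinct variables. Let~$P:\R^p\to\R$ be the average of these monomials.

Finally, let~$s\in(0,1/4]$. For each monomial~\eqref{mono}, with support~$S$ and sign~$\varsigma$, and for each~$\varepsilon\in\{\pm1\}^S$, include the data point
\[
x=\frac s{\sqrt q}\sum_{t\in S}\varepsilon_t\mathbf e_t,\qquad y=\varsigma\prod_{t\in S}\varepsilon_t,
\]
where~$(\mathbf e_t)$ is the standard basis of~$\R^p$. The number of data points satisfies~$2^qNB^{2k}\leq n\leq C_kNB^{2k}$, and at most~$C_k$ of them share any given support.

\begin{lemma}\label{data}
It holds that~$|x_i|=s$,~$Xy=0$,~$p\leq n$ and
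\begin{equation}\label{isot}
s^2n/p\leq\|X\|^2\leq\Delta_0s^2n/p.
\end{equation}
In the no case,
\begin{equation}\label{no}
|y\cdot\tanh(X^{\top}w)|\leq\delta_2\sqrt n\,\|X\|\,|w|\qquad\forall w\in\R^p.
\end{equation}
In the yes case, there is~$w^*\in\R^p$ with
\begin{equation}\label{yes}
y\cdot\tanh(X^{\top}w^*)\geq\delta_1n,\qquad\|X\|^2|w^*|^2\leq\Delta_0q^2n.
\end{equation}
\end{lemma}
\begin{proof}
Averaging over~$\varepsilon$ shows that~$Xy=0$ and that~$XX^{\top}$ is diagonal. Its trace is~$s^2n$. Each variable occurs in at most a fraction~$\Delta_0/N$ of the monomials, so each diagonal entry is at most~$\Delta_0s^2n/(qN)$. This gives~\eqref{isot}.

Fix an assignment~$\chi\in[-1,1]^p$ of all the variables. Averaging the first two factors of~\eqref{mono} over~$(i_t)$ gives a function~$h$ of~$j_0$ with~$|h(j_0)|\leq|\xi^0_{j_0}|$. Let~$\bar h$ be its mean and~$\|h\|_2$ its root mean square. Replacing the~$k$ transition matrices one at a time by the projection onto constants shows that
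\[
\Big|P(\chi)-\bar h\prod_{t=1}^k\bar g(\chi^t)\Big|\leq\frac{c_2^k}2\|h\|_2.
\]
In the no case, this implies~$|P(\chi)|\leq\delta_2|\chi|/\sqrt N$. In the yes case, it gives~$\chi^*\in\{\pm1\}^p$ with~$P(\chi^*)\geq c_1^k/2$.

Let~$v=sw/\sqrt q$. Since~$q\equiv1\pmod4$, it holds for uniform signs that
\[
\E\Big[\sin\Big(\omega\sum_{t\in S}\varepsilon_tv_t\Big)\prod_{t\in S}\varepsilon_t\Big]=\prod_{t\in S}\sin(\omega v_t).
\]
The identity~$\tanh u=\int_0^\infty\sin(\omega u)/\sinh(\pi\omega/2)\,d\omega$ then yields
\[
\frac1n\,y\cdot\tanh(X^{\top}w)=\int_0^\infty\frac{P(\sin(\omega v))}{\sinh(\pi\omega/2)}\,d\omega.
\]
Since~$\int_0^\infty\omega/\sinh(\pi\omega/2)\,d\omega=1$, in the no case this is at most~$\delta_2|v|/\sqrt N\leq\delta_2s|w|/\sqrt p$ in absolute value. Inequality~\eqref{no} follows from~\eqref{isot}.

In the yes case, take~$w^*=q\chi^*/s$. Then
\[
\frac1n\,y\cdot\tanh(X^{\top}w^*)=P(\chi^*)\,\E\Big[\tanh\Big(\sqrt q\sum_{t=1}^q\varepsilon_t\Big)\prod_{t=1}^q\varepsilon_t\Big].
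\]
With the sign function in place of~$\tanh$, the expectation equals~$\binom{4k}{2k}2^{-4k}\geq(2q)^{-1/2}$. The replacement changes it by at most~$2e^{-2\sqrt q}$, so it is at least~$1/(2\sqrt q)$. Together with~\eqref{isot}, this proves~\eqref{yes}.
\end{proof}

\subsection{The posterior}
In Lemma~\ref{reg} and Proposition~\ref{sep}, it is assumed that
\begin{equation}\label{stand}
n\leq s^2m,\qquad m\leq n^2,\qquad a:=\|X\|\sqrt{n/m}\geq1.
\end{equation}
In particular,~$\lambda=\|X\|^2=a^2m/n$. Let~$\psi(u)=u-\tanh u$, which is odd with~$0\leq\psi'(u)\leq\min(1,|u|)$. Split each layer into a linear part and a remainder,~$H^l=L^lX+R^l$, by setting~$L^0=\sqrt mI$,~$R^0=0$ and
\[
L^l=m^{-1/2}W^lL^{l-1},\qquad R^l=m^{-1/2}W^lR^{l-1}-\psi(Z^l).
\]
\begin{lemma}\label{reg}
There are decreasing events~$\mathcal E_l$, for~$0\leq l\leq D$, depending only on~$W^1,\dots,W^l$ and with~$\gamma(\mathcal E_l^c)\leq Ce^{-3n}$, such that on~$\mathcal E_l$ it holds that~$\|W^l\|\leq3\sqrt m$ (if~$l\geq1$) and
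\[
\|L^l\|\leq C\sqrt m,\quad\|R^l\|\leq Cs\sqrt{m\lambda},\quad|R^l|\leq Cs^2\sqrt{mn},\quad\|H^l\|\leq C\sqrt{m\lambda}.
\]
Moreover, on~$\mathcal E_l$ the columns of~$H^l$ have norm at most~$Cs\sqrt m$.
\end{lemma}
\begin{proof}
The case~$l=0$ is immediate. Condition on~$W^1,\dots,W^{l-1}$ in~$\mathcal E_{l-1}$. The bound on~$\|W^l\|$ fails with probability at most~$2e^{-m/2}$, and it implies the bounds on~$L^l$ and on the columns. The bound on~$\|H^l\|$ follows from those on~$L^l$ and~$R^l$. It remains to estimate~$\psi(Z^l)$.

The map~$W^l\mapsto\psi(Z^l)$ is~$C\sqrt\lambda$-Lipschitz. Each row~$z$ of~$Z^l$ is a centred Gaussian vector whose covariance has norm at most~$C\lambda$ and diagonal at most~$Cs^2$. For a unit vector~$u\in\R^n$, oddness and the Gaussian Poincar\'e inequality give
\[
\E|\psi(Z^l)u|^2=m\Var(u\cdot\psi(z))\leq Cm\lambda\sum_iu_i^2\,\E z_i^2\leq Cs^2m\lambda.
\]
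Concentration and a union bound over a net yield~$\|\psi(Z^l)\|\leq C\sqrt\lambda(s\sqrt m+\sqrt n)\leq Cs\sqrt{m\lambda}$, except with probability~$e^{-3n}$.

Similarly,~$|\psi(u)|\leq u^2$ gives~$\E|\psi(Z^l)|^2\leq Cs^4mn$. Hence~$|\psi(Z^l)|\leq Cs^2\sqrt{mn}+C\sqrt{\lambda n}$, except with probability~$e^{-3n}$. The last term is absorbed, since~\eqref{isot} and~\eqref{stand} give~$\lambda\leq\Delta_0s^4m$.
\end{proof}

\begin{prop}\label{sep}
There are~$c_*>0$ and~$C_*\geq1$, depending only on~$D,\Delta_0$, and~$s_0\in(0,1/4]$, depending also on~$k$, with the following property. Suppose that~\eqref{stand} holds,~$s\leq s_0$ and
\begin{equation}\label{window}
C_*q/\delta_1\leq a\leq c_*/\delta_2.
\end{equation}
Let~$\epsilon_0=\delta_1^2/40$ and let~$N$ be large enough in terms of~$k,D,\Delta_0$. Then the first inequality in~\eqref{promise} holds in the yes case and the second holds in the no case.
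\end{prop}
\begin{proof}
With~$\kappa=1/2$ for the logistic loss and~$\kappa=1$ for the square loss, it holds that
\begin{equation}\label{lin}
\kappa y\cdot f-|f|^2/2\leq F(0)-F(f)\leq\kappa y\cdot f.
\end{equation}
Let~$\mathcal Z=\int e^{F(0)-F(f)}d\gamma$. Since~$|\tanh u|\leq|u|$, every entry of every~$Z^l$ has second moment at most~$s^2$ under~$\gamma$. Jensen's inequality gives~$\mathcal Z\geq e^{-s^2n/2}$.

\emph{The yes case.} Apply the bound on Gaussian singular values to~$W^l$ restricted to the range of~$L^{l-1}$, for~$l\leq D-1$. It follows that, with prior probability at least~$1/2$, the event~$\mathcal E_{D-1}$ holds and the smallest singular value of~$L^{D-1}$ is at least~$c\sqrt m$. Condition on such~$W^1,\dots,W^{D-1}$.

By~\eqref{yes}, there is a vector~$u$ with
\[
m^{-1/2}(L^{D-1})^{\top}u=w^*,\qquad|u|\leq r:=Cq\sqrt{n/\lambda}=\frac{Cqn}{a\sqrt m}.
\]
By Lemma~\ref{reg}, it satisfies~$|m^{-1/2}(H^{D-1})^{\top}u-X^{\top}w^*|\leq Cqs\sqrt n$.

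Let~$J=\lceil\delta_1\sqrt m/(2r)\rceil$. For large~$C_*$, the number being rounded is at least~$1$, and~\eqref{window} gives~$J\leq C_km/n\leq m$. Let~$\gamma'$ be the conditional prior with the first~$J$ rows of~$W^D$ shifted by~$u$, and the first~$J$ entries of~$W^{D+1}$ shifted by~$\delta_1\sqrt m/(2J)\leq r$. Its relative entropy with respect to the conditional prior is at most
\[
Jr^2\leq\delta_1r\sqrt m\leq C\delta_1^2n/C_*.
\]
Under~$\gamma'$, inequality~\eqref{yes} and the Lipschitz property of~$\tanh$ give
\[
\E\,y\cdot f\geq\frac{\delta_1}2(\delta_1-Cqs)n.
\]
Given~$H^D$, each~$f_i$ has mean at most~$\delta_1/2$ in absolute value. Its conditional variance has expectation at most~$Cs^2+J/m$. By~\eqref{lin} and the Gibbs variational principle,
\[
\ln\mathcal Z\geq\Big(\frac{\delta_1^2}4-\frac{\delta_1^2}8-C_ks-\frac{C\delta_1^2}{C_*}\Big)n-C_k\geq4\epsilon_0n
\]
for large~$C_*$, small~$s_0$ and large~$N$. By~\eqref{lin} again,~$\mu(y\cdot f<2\epsilon_0n)\leq e^{-2\epsilon_0n}$.

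\emph{The no case.} Let~$\Phi_l=m^{-1/2}|H^ly|$. Under~$\gamma$ and given the hidden layers,~$y\cdot f$ is a centred Gaussian variable with variance~$\Phi_D^2$. It holds that~$\Phi_0=0$ and, on~$\mathcal E_D$, that~$\Phi_l\leq3\Phi_{l-1}+m^{-1/2}|\psi(Z^l)y|$.

Let~$z_1^l,\dots,z_m^l\in\R^n$ be the rows of~$Z^l$. Given the earlier layers in~$\mathcal E_{l-1}$, the norm~$|z^l_j|$ has mean at most~$Cs\sqrt n$ and is~$C\sqrt\lambda$-Lipschitz in~$W^l$. By~\eqref{isot}, one can therefore fix~$r_0=Cs\sqrt n$ such that the conditional probability of~$|z_j^l|>r_0$ is at most~$e^{-3p}$. Let~$\Pi$ be the projection onto the ball of radius~$r_0$ in~$\R^n$, and set
\[
S_l^2=\frac1m\sum_j\big(y\cdot\psi(\Pi z_j^l)\big)^2,\qquad T_l^2=\frac1m\sum_j\big(y\cdot\psi(z_j^l)\big)^2\mathbf 1_{\{|z_j^l|>r_0\}}.
\]
On~$\mathcal E_D$, it holds for some~$C_1$ depending only on~$D$ that
\begin{equation}\label{split}
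2\Phi_D^2\leq\frac{C_1}D\sum_{l=1}^D(S_l^2+T_l^2).
\end{equation}

Consider~$S_l$ first. Changing the sign of the~$t$th input coordinate permutes the data points of each monomial, and it reverses their labels exactly when~$t$ lies in the support. The prior law of~$z^l_j$ is invariant under this permutation, which commutes with~$\Pi$. Hence the contributions to~$y\cdot\psi(\Pi z_j^l)$ of monomials with different supports are orthogonal in~$L^2(\gamma)$. At most~$C_k$ points share a support, so~$\E S_l^2\leq C_ks^2n$. By Markov's inequality, the set~$\mathcal A_l=\mathcal E_D\cap\{S_l\leq C_ks\sqrt n\}$ has prior probability at least~$1/2$ for a suitable~$C_k$.

The map~$z\mapsto y\cdot\psi(\Pi z)$ is~$r_0$-Lipschitz, because~$|\psi'(u)|\leq|u|$. For~$\theta,\theta'\in\mathcal E_D$, induction in~\eqref{net} gives~$|Z^l(\theta)-Z^l(\theta')|\leq C\sqrt\lambda|\theta-\theta'|$. The restriction of~$S_l$ to~$\mathcal E_D$ thus has Lipschitz constant at most~$Cr_0\sqrt{\lambda/m}=Cas\leq C_ks$. Apply~\eqref{iso} to each~$\mathcal A_l$ with~$t=4\sqrt n$. This gives an event~$\mathcal E\subset\mathcal E_D$, depending only on the hidden layers, such that
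\begin{equation}\label{bulk}
\gamma(\mathcal E^c)\leq Ce^{-3n},\qquad\max_lS_l\leq C_ks\sqrt n\quad\text{on }\mathcal E.
\end{equation}

For~$T_l$, condition on the earlier layers in~$\mathcal E_{l-1}$. A row of~$Z^l$ is~$z=X^{\top}v+\bar z$, where
\[
v=m^{-1/2}(L^{l-1})^{\top}w,\qquad\bar z=m^{-1/2}(R^{l-1})^{\top}w,\qquad w\sim\gamma.
\]
Since~$Xy=0$ and~$\psi$ is~$1$-Lipschitz,~\eqref{no} gives
\[
m^{-1}(y\cdot\psi(z))^2\leq2a^2\big(\delta_2^2|v|^2+|\bar z|^2/\lambda\big)=:w^{\top}\Gamma w.
\]
By Lemma~\ref{reg} and~\eqref{isot}, both~$\|\Gamma\|$ and~$p^{-1}\tr\Gamma$ are at most~$Ca^2(\delta_2^2+s^2)$. For small~$c_*$ and~$s_0$, this is at most~$1/(8C_1)$, and then
\[
\E e^{2C_1w^{\top}\Gamma w}=\det(I-4C_1\Gamma)^{-1/2}\leq e^{p/2}.
\]
The rows are conditionally independent, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{tail}
\E\big[e^{C_1T_l^2}\mathbf 1_{\mathcal E_{l-1}}\big]\leq(1+e^{p/4-3p/2})^m\leq2
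\end{equation}
for large~$N$. Here it was used that~$m$ is at most polynomial in~$p$.

Combining~\eqref{split},~\eqref{bulk},~\eqref{tail} and H\"older's inequality gives
\[
\int_{\mathcal E}e^{2y\cdot f}d\gamma=\int_{\mathcal E}e^{2\Phi_D^2}d\gamma\leq2e^{C_ks^2n}.
\]
By~\eqref{dom},~\eqref{lin} and the lower bound on~$\mathcal Z$, it follows that
\[
\mu(y\cdot f>\epsilon_0n)\leq Ce^{-n}+2e^{(C_ks^2-\epsilon_0)n},
\]
which tends to zero if~$s_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
Let~$a_0=C_*q/\delta_1$. Since~$c_2<c_1$ and~$c_*,C_*$ do not depend on~$k$, one can fix~$k$ such that~$2a_0\leq c_*/\delta_2$ and~$(2k+1)(2-\alpha)>1$.

Each value of~$B$ determines~$n$ and~$m=b\lceil n^\alpha\rceil$. Let~$s(B)$ be the value of~$s>0$ for which~$s/\sqrt q$ is a power of two and~$a\in[a_0,2a_0)$. By~\eqref{isot},~$s(B)^2$ is within a factor~$C_k$ of~$Nm/n^2$. Hence~$s(1)\geq1/C_k$,~$s(B+1)\geq s(B)/C_k$ and~$s(N)\to0$ as~$N\to\infty$.

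Take the least~$B$ with~$s(B)\leq s_0$. Then~$s_0/C_k\leq s\leq s_0$, and so~$n^2/m\leq C_kN/s_0^2$. Conditions~\eqref{stand} hold for large~$N$, provided that~$b\geq C_k/s_0^2$ if~$\alpha=1$. The data are rational, computable in polynomial time and satisfy~$\lambda\leq4a_0^2m/n$. Proposition~\ref{sep} proves NP-hardness. The bound under Gap-ETH follows because~$n^2/m$ is at most a constant multiple of~$N$.
\end{proof}

\section{Sampling guarantees above the threshold}\label{lang}
In this section, constants depend only on~$D$. The unadjusted Langevin algorithm is
\begin{equation}\label{ula}
\theta_{k+1}=\theta_k-h\nabla U(\theta_k)+\sqrt{2h}\,\xi_k,
\end{equation}
where the~$\xi_k$ are independent standard Gaussian vectors.
\begin{theorem}\label{main3}
Let Assumption~\ref{A1} hold with~$|\ell_i'|\leq1$, and let~$\sigma\in C^2$ be odd with~$|\sigma'|,|\sigma''|\leq1$. There are~$c_0,C_0>0$, depending only on~$D$, with the following property. Let~$\epsilon\in(0,1/2]$ and~$\tau=\ln(d/\epsilon)$, and suppose that
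\begin{equation}\label{cond}
m\geq C_0(n\lambda+\lambda^2\tau).
\end{equation}
If~$\theta_0\sim\gamma$,~$h=c_0\epsilon^2/(\lambda^2d\tau)$ and~$N=\lceil20\tau/h\rceil$, then the law of~$\theta_N$ is within~$\epsilon$ of~$\mu$ in total variation.
\end{theorem}
\begin{remark}
The potential need not be convex, and convexity on a set of large measure would not exclude several modes. It is shown instead that~$\nabla U$ is strongly monotone between a typical point of~$\mu$ and \emph{every} point within distance~$\sqrt m$ of it. In a synchronous coupling, only the stationary copy then needs to be typical. One-point conditions of this type appear in~\cite{Mon}. The control of curvature by the largest entry of the backpropagated gradient comes from~\cite{LZB}, where it is used near a random initialization. Here it is established under the posterior and combined with the spectral bound on the data.
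\end{remark}

Define the backpropagated gradients by~$E^{D+1}=(1,\dots,1)\in\R^{1\times n}$ and
\begin{equation}\label{back}
B^l=(W^{l+1})^{\top}E^{l+1},\qquad E^l=m^{-1/2}\sigma'(Z^l)\circ B^l,\qquad1\leq l\leq D.
\end{equation}
Let~$e_i^l,h_i^l$ denote the~$i$th columns of~$E^l,H^l$. The chain rule gives
\begin{equation}\label{chain}
\nabla_{W^l}f_i=m^{-1/2}e_i^l(h_i^{l-1})^{\top}.
\end{equation}
Let~$G$ be the set of weights such that, for~$1\leq l\leq D$,
\begin{equation}\label{good}
\|W^{l+1}\|\leq3\sqrt m,\qquad\|H^l\|\leq8^l\sqrt{m\lambda},\qquad|B^l|_\infty\leq\beta:=C_2\Big(\frac n{\sqrt m}+\sqrt\tau\Big).
\end{equation}
The first of these bounds implies~$|e_i^l|\leq3^D$. The assumptions of Theorem~\ref{main3} are in force in the next two lemmas, with~$C_0$ large.

\begin{lemma}\label{typ}
For a suitable~$C_2$, it holds that~$\mu(G^c)\leq(\epsilon/d)^{12}$ and~$\int|\nabla U|^2d\mu\leq Cd$.
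\end{lemma}
\begin{proof}
Under~$\gamma$, condition on~$H^{l-1}$. For unit vectors~$u,v$, the function~$W^l\mapsto v^{\top}H^lu$ is odd and has Lipschitz constant at most~$m^{-1/2}\|H^{l-1}\|$. A union bound over nets gives~$\|H^l\|\leq8\|H^{l-1}\|$, except with probability~$9^{2m}e^{-8m}$. By~\eqref{dom}, the first two bounds in~\eqref{good} thus fail with~$\mu$-probability at most~$Ce^{2n-m/2}$.

For the third bound, fix~$l,j,i$. Let~$u$ be the~$j$th column of~$W^{l+1}$, so that~$B^l_{ji}=u\cdot e_i^{l+1}(\theta)$. Let~$\theta^0$ be~$\theta$ with~$u$ replaced by zero. Suppose the first bound in~\eqref{good} holds for all layers. Then~$|u|\leq3\sqrt m$, and the~$i$th columns of~$Z^k(\theta)$ and~$Z^k(\theta^0)$ differ by at most~$C$ in norm for all~$k$. Downward induction in~\eqref{back} gives
\[
|e_i^{l+1}(\theta)-e_i^{l+1}(\theta^0)|\leq Cm^{-1/2}\max_{k>l}|B^k(\theta)|_\infty,
\]
where the maximum is zero if~$l=D$. Therefore
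\begin{equation}\label{loo}
|B^l_{ji}|\leq|u\cdot e_i^{l+1}(\theta^0)|+C\max_{k>l}|B^k|_\infty.
\end{equation}

Under~$\mu$, condition on all weights other than~$u$, and suppose that~$\|W^k\|\leq3\sqrt m$ for~$k\geq l+2$. The vector~$e_i^{l+1}(\theta^0)$ is then fixed and has norm at most~$3^D$. By~\eqref{chain} and~$|\sigma|,|\ell'|\leq1$, the map~$u\mapsto F(f(\theta))$ has Lipschitz constant at most~$L=3^Dn/\sqrt m$.

Given the orthogonal components, any one-dimensional component of~$u$ thus has density proportional to~$e^{-t^2/2-\Psi(t)}$ with~$|\Psi'|\leq L$. By monotonicity of likelihood ratios, it lies stochastically between~$\mathcal N(-L,1)$ and~$\mathcal N(L,1)$. The first term in~\eqref{loo} is therefore at most~$3^D(L+6\sqrt\tau)$, except with probability~$2e^{-18\tau}$. A union bound over~$l,j,i$ and downward induction in~\eqref{loo} give, for a suitable~$C_2$,
\[
\mu(G^c)\leq Ce^{2n-m/2}+2Dmn\,e^{-18\tau}.
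\]
The first assertion follows from~\eqref{cond} and~$n\leq m\leq d$.

Next,~\eqref{dom} and Jensen's inequality give~$\frac14\int|\theta|^2d\mu\leq2n+\ln\int e^{|\theta|^2/4}d\gamma\leq Cd$. On~$G$, identity~\eqref{chain} gives~$|\nabla(F\circ f)|^2\leq Cn\lambda\leq Cd$. Everywhere, it gives
\[
|\nabla(F\circ f)|\leq Cn\prod_{l\geq2}\big(1+m^{-1/2}\|W^l\|\big).
\]
The right-hand side has~$L^4(\mu)$ norm at most~$Cn$, since~$\mu(\|W^l\|>(2+t)\sqrt m)\leq2e^{2n-t^2m/2}$. By the Cauchy--Schwarz inequality, the contribution of~$G^c$ to~$\int|\nabla(F\circ f)|^2d\mu$ is at most~$C$.
\end{proof}

\begin{lemma}\label{one}
For any~$\theta\in G$ and~$\theta'\in\R^d$ with~$r=|\theta'-\theta|\leq\sqrt m$, it holds that
\[
(\nabla U(\theta')-\nabla U(\theta))\cdot(\theta'-\theta)\geq r^2/2,\qquad|\nabla U(\theta')-\nabla U(\theta)|\leq C\lambda r.
\]
\end{lemma}
\begin{proof}
Write~$\delta$ for the difference between the values at~$\theta'$ and~$\theta$. Quantities without an argument are evaluated at~$\theta$. It holds that~$\|W^l(\theta')\|\leq4\sqrt m$ for~$l\geq2$, and~$\delta H^0=0$. Hence~\eqref{net} gives
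\[
|\delta H^l|\leq|\delta Z^l|\leq m^{-1/2}r\|H^{l-1}\|+4|\delta H^{l-1}|.
\]
By induction,~$|\delta Z^l|\leq C\sqrt\lambda\,r$ for~$l\leq D+1$, and so~$\|H^l(\theta')\|\leq C\sqrt{m\lambda}$ for~$l\leq D$. Similarly,~\eqref{back} gives
\[
|\delta E^l|\leq m^{-1/2}\big(\beta|\delta Z^l|+r|E^{l+1}|\big)+4|\delta E^{l+1}|,
\]
in which the bound on~$B^l$ is only needed at~$\theta$. Since~$|E^l|\leq C\sqrt n$, it follows that~$|\delta E^l|\leq Cm^{-1/2}(\beta\sqrt\lambda+\sqrt n)r$.

Let~$J$ be the Jacobian of~$f$. The bound on~$\delta Z^{D+1}$ gives~$|\delta f|\leq C\sqrt\lambda\,r$ and~$\|J\|\leq C\sqrt\lambda$. For~$v\in\R^d$, identity~\eqref{chain} and the Cauchy--Schwarz inequality over the data give
\begin{equation}\label{jac}
|(\delta J)v|_1\leq\frac{|v|}{\sqrt m}\sum_{l=1}^{D+1}\Big(|\delta E^l|\,\|H^{l-1}(\theta')\|+|E^l|\,|\delta H^{l-1}|\Big)\leq C\frac{\beta\lambda+\sqrt{n\lambda}}{\sqrt m}\,r|v|.
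\end{equation}
Here~$\beta\lambda/\sqrt m=C_2(n\lambda/m+\lambda\sqrt{\tau/m})$. By~\eqref{cond}, the right-hand side of~\eqref{jac} is at most~$r|v|/4$ for large~$C_0$. Applying this along the segment from~$\theta$ to~$\theta'$ yields~$|\delta f-J\delta\theta|_1\leq r^2/8$.

Let~$g=\nabla F(f)$. The assumptions on the losses give~$|g|_\infty\leq1$ everywhere,~$|\delta g|\leq|\delta f|$ and~$\delta g\cdot\delta f\geq0$. It holds that
\[
\delta\nabla U=\delta\theta+(\delta J)^{\top}g(\theta')+J^{\top}\delta g.
\]
This vector has norm at most~$C\lambda r$. Its inner product with~$\delta\theta$ is at least~$r^2-r^2/4+\delta g\cdot\delta f-r^2/4\geq r^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main3}]
The constant~$c_0$ is chosen small, and then~$C_0$ large. Note that~$d\geq m\geq C_0$ and~$N\leq Cd^3/(c_0\epsilon^2)$.

First, consider the chain~\eqref{ula} started from~$\mu$. It is compared with the diffusion by Girsanov's theorem, as in~\cite{Dal}. Let~$Y$ be the stationary solution of~$dY_t=-\nabla U(Y_t)dt+\sqrt2\,d\mathcal B_t$, where~$\mathcal B$ is a Brownian motion. Write~$t_-=h\lfloor t/h\rfloor$ and~$T=Nh$. Let~$S$ be the first time at which~$Y_{t_-}\notin G$ or~$|Y_t-Y_{t_-}|\geq\sqrt m$. Use Lemma~\ref{typ}, Markov's inequality for the drift, and Gaussian concentration for the noise together with~$hd\leq1$. This gives
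\[
\PP(S\leq T)\leq(N+1)\big((\epsilon/d)^{12}+Ch^2d/m+e^{-cm}\big)\leq\epsilon/10.
\]
By Lemma~\ref{one}, the process~$u_t=(\nabla U(Y_t)-\nabla U(Y_{t_-}))\mathbf 1_{\{t<S\}}$ is bounded, with~$\E|u_t|^2\leq C\lambda^2hd$. Let~$\tilde\PP$ be the measure under which~$\mathcal B-2^{-1/2}\int_0^\cdot u_t\,dt$ is a Brownian motion on~$[0,T]$. Then
\[
\KL(\PP|\tilde\PP)=\frac14\int_0^T\E|u_t|^2dt\leq Cc_0\epsilon^2,
\]
so the two measures are within~$\epsilon/10$ in total variation.

Under~$\tilde\PP$, let~$(\bar\theta_k)$ be the chain~\eqref{ula} started from~$Y_0\sim\mu$ and driven by this Brownian motion. It agrees with~$(Y_{kh})_{k\leq N}$ on~$\{S>T\}$. Consequently,~$\bar\theta_0,\dots,\bar\theta_N\in G$ holds with probability at least~$1-\epsilon/5$, and the law of~$\bar\theta_N$ is within~$3\epsilon/10$ of~$\mu$.

Next, the initial conditions are coupled. If a closed set~$A$ has~$\mu(A)>\epsilon/10$, then~\eqref{dom},~\eqref{iso} and~\eqref{cond} give
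\[
\gamma(\mathrm{dist}(\cdot,A)>\sqrt m)\leq10\epsilon^{-1}e^{2n-m/4}\leq\epsilon/10.
\]
Thus~$\mu(A)\leq\gamma(\mathrm{dist}(\cdot,A)\leq\sqrt m)+\epsilon/10$ holds for all closed~$A$. By Strassen's theorem~\cite{Str}, this yields a coupling of~$\theta_0\sim\gamma$ and~$\bar\theta_0\sim\mu$ such that~$|\theta_0-\bar\theta_0|\leq\sqrt m$, except with probability~$\epsilon/10$.

From this coupling, run both chains with the same noise for~$N-1$ steps. As long as~$\bar\theta_k\in G$ and the chains are within distance~$\sqrt m$, Lemma~\ref{one} shows that their squared distance is multiplied at each step by at most~$1-h+C\lambda^2h^2\leq e^{-h/2}$. Except with probability~$3\epsilon/10$, the conditional laws of~$\theta_N$ and~$\bar\theta_N$ are therefore Gaussians with covariance~$2hI$ whose means are within distance~$\sqrt m\,e^{-T/4}$. Their total variation distance is at most~$\sqrt{m/h}\,(\epsilon/d)^5\leq\epsilon/10$. The errors add up to less than~$\epsilon$.
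\end{proof}

\section{An example for the flattened proposal}\label{ex}
The model in~\cite[Section~5.2]{Chak} has prior potential~$\alpha_1|\theta|^2$, an averaged cross-entropy loss and no normalization by the width. It allows some parameters to be fixed. With two classes, one tanh neuron, fixed biases, one trained output weight and identical labels, its potential on~$\R^{d-1}\times\R$ is
\begin{equation}\label{chakU}
U(w,t)=\alpha_1(|w|^2+t^2)+\frac1n\sum_{i=1}^n\ln\big(1+e^{\hat c-t\tanh(w\cdot x_i')}\big),
\end{equation}
where~$|x_i'|_\infty\leq1$ and~$\hat c\geq0$. In this case,~\cite[Corollary~5.5]{Chak} states that the~$\chi^2$ divergence of~$\mu\propto e^{-U}$ from the flattened proposal is bounded by a constant whenever
\begin{equation}\label{chakC}
40e\Big(2\sqrt{\hat c+\ln2}+\sqrt{2/\alpha_1}\Big)^2\leq d-1.
\end{equation}
\begin{prop}\label{flat}
Consider potentials~\eqref{chakU} that satisfy~\eqref{chakC}. Given also a rational~$r\geq1/d$, it is NP-hard to distinguish~$\mu(\varphi^2\geq3r)\geq0.99$ from~$\mu(\varphi^2\leq2r)\geq0.99$, where~$\varphi(w)=n^{-1}\sum_i\tanh(w\cdot x_i')$.
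\end{prop}
\begin{remark}
By the quoted~$\chi^2$ bound, a constant number of accurate samples from the flattened proposal would distinguish the two cases. Unless~$\mathrm{NP}\subset\mathrm{BPP}$, that proposal thus cannot in general be sampled in polynomial time. The example uses a large fixed bias and input coordinates that vanish on the data, both of which~\eqref{chakC} permits. Subclasses that exclude these features are not covered.
\end{remark}
\begin{proof}
Take the data of Lemma~\ref{data} with~$B=1$, a large fixed~$k$, and a fixed~$s\leq\delta_1/2$ such that~$s/\sqrt q$ is rational. Let~$R=\lfloor\sqrt n/(2\delta_2\|X\|)\rfloor$, which is of order~$\sqrt p$ by~\eqref{isot}. Set~$\alpha_1=1/(2R^2)$,~$\hat c=3R^2$ and~$r=p/R^2$. Let~$x_i'$ be~$y_ix_i/R$, padded with zeros to a dimension of order~$R^2$ for which~\eqref{chakC} holds. The first~$p$ coordinates~$\bar w$ of~$w/R$ are standard Gaussian under the prior, and~$\varphi=n^{-1}y\cdot\tanh(X^{\top}\bar w)$.

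Let~$\mu'$ be the measure obtained by replacing~$\ln(1+e^u)$ with~$u$ in~\eqref{chakU}. Under~$\mu'$, the law of~$t$ given~$w$ is~$\mathcal N(R^2\varphi,R^2)$, so~$|t|\leq2R^2$ holds with probability tending to one. The ratio of the unnormalized densities of~$\mu$ and~$\mu'$ is at most~$1$ everywhere, and it is at least~$\exp(-e^{-R^2})$ on this event. The total variation distance between~$\mu$ and~$\mu'$ therefore tends to zero. Under~$\mu'$, the law of~$\bar w$ is~$\mathcal Z^{-1}e^{R^2\varphi^2/2}\gamma$, where~$\mathcal Z\geq1$ is the normalizing constant.

In the no case,~\eqref{no} gives~$R|\varphi|\leq|\bar w|/2$. Hence
\[
\mu'(\varphi^2>2r)\leq e^{-p}\int e^{|\bar w|^2/4}d\gamma=e^{-p}2^{p/2}.
\]
In the yes case, shift~$\gamma$ by~$w^*$. The Gibbs variational principle,~\eqref{yes} and~\eqref{isot} give
\[
\ln\mathcal Z\geq\frac{R^2(\delta_1-s)^2-|w^*|^2}2\geq\frac n{\|X\|^2}\Big(\frac{\delta_1^2}{128\delta_2^2}-\frac{\Delta_0q^2}2\Big)\geq2p
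\]
for large~$k$. Hence~$\mu'(\varphi^2<3r)\leq e^{-p/2}$.
\end{proof}

\end{document}
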